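# Lower Bounds for Linear Programming by Rounded or Comparison-Free Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds for computing, to within $\delta$, the optimal value of a normalized linear program with $O(n)$ variables. Tseng's homotopy algorithm does this in $O(n^{1/2}\log(n/\delta))$ Newton steps and makes no comparison that depends on the data. Our first bound concerns parallel algorithms that may compare numbers but not read their bits, and that tolerate worst-case rounding errors. With polynomially many processors and polynomially many bits of precision and range, they need at least of the order of $\min\{n,\log(1/\delta)\}/\log n$ rounds. Our other bounds concern exact comparison-free algorithms, whose output is a rational function of the data. The least degree of a rational function with error $\delta$ is shown to be $\delta^{-1+o(1)}$ when $\log n\ll\log(1/\delta)\ll n^{1/2}$, and $2^{\Theta(n)}\log^2(1/\delta)$ when $\delta\le 2^{-n}$. No complexity hypothesis is used.

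**KEY WORDS:** linear program, homotopy algorithm, parallel time, rounding error, rational approximation

## 1. Introduction

We study linear programs written with an exact penalty:

$$\begin{array}{ll}\text{Minimize}&\langle c,x\rangle+\sum_i\max\{0,(Mx-d)_i\}\\ \text{subject to}&x\in[0,1]^n.\end{array}\tag{P}$$

Here $M$ is an $n\times n$ matrix, $c$ and $d$ are $n$-vectors, and all entries lie in $[-1,1]$. Smaller problems are padded with zeros. We write $W_n$ for this cube of data, $v$ for the optimal value as a function on $W_n$, and $e$ for the vector of ones. Logarithms without a subscript are natural, and $C_1,C_2,\dots$ are positive absolute constants. The task is to compute $v$ to within $\delta\in(0,1/2]$.

Tseng's homotopy algorithm [1] takes $O(n^{1/2}\log(n/\delta))$ steps for this task, and each step takes $O(\log^2n)$ parallel time. Tseng asked whether the complexity can be lowered. We give limits on such improvements that apply even to methods which follow no path.

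Fix $n$ and $\delta$. An *algorithm with $p$ processors* executes at most $p$ instructions in each *round*. An instruction is a sign test or one of the operations $+,-,\times,\div,\sqrt{\ },\log$. Its operands are data, real constants, or results of earlier rounds. The choice of instructions, the decision to stop, and the choice of which stored number to output may depend in any way on the outcomes of earlier tests. No instruction reads bits or takes integer parts. In §4 we make the following assumption, for a positive integer $K$.

**Assumption A:** Each result is perturbed by at most $2^{-K}$ before it is stored. For all data in $W_n$ and all such perturbations:

(a) every operation is defined, and its result is at most $2^K$ in absolute value;

(b) the output is within $\delta$ of $v$.

This is the kind of guarantee given by a worst-case rounding error analysis that accounts for underflow and overflow. When $p$ and $K$ are polynomial in $n$, we show that it forces at least of the order of $\min\{n,\log(1/\delta)\}/\log n$ rounds (Theorem 1).

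In §5 we consider instead *comparison-free* algorithms, which use exact $+,-,\times,\div$ and no tests. The homotopy algorithm is one of these. Let $D(n,\delta)$ be the least value of $\max\{\deg P,\deg Q\}$ over polynomials with $Q\ne0$ and $|P/Q-v|\le\delta$ throughout $W_n$. Degrees at most double in a round [2], so a comparison-free algorithm needs $\log_2D(n,\delta)$ rounds, however many processors it has. As $n\to\infty$, we prove (Theorems 2 and 3)

$$D(n,\delta)=\begin{cases}\delta^{-1+o(1)}&\text{if }\log n\ll\log(1/\delta)\ll n^{1/2},\\ 2^{\Theta(n)}\log^2(1/\delta)&\text{if }\delta\le2^{-n},\end{cases}$$

where $\ll$ means that the ratio tends to zero.

Most lower bounds for linear programming either concern path-following methods [3] or rest on a complexity hypothesis [4]. The work closest to Theorem 1 is Mulmuley's [5], whose idea of counting pieces in a parametric family we adopt. For exact arithmetic with comparisons, he turns $2^k$ breakpoints into a bound of order $k^{1/2}$. Since (P) has $2^{O(n)}$ bases, this method stops at order $n^{1/2}$, and so it says nothing about the accuracy factor in Tseng's bound. Under Assumption A we reach $n/\log n$. His bound does not need that assumption, so neither result contains the other.

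As for the degree, Newman [6] showed that the optimal degree for $|t|$ has order $\log^2(1/\delta)$. Oscillation arguments as in [7], applied to the known example in §2, give a lower bound of order $\delta^{-1/2}$ for (P) once $n\ge\log_2(1/\delta)$. No line of data along which only $c$ or only $d$ varies can improve this exponent. On such a line $v$ is concave or convex, and hence has rational approximations of degree $D$ with error $O(n/D^2)$ [8]. We reach the optimal exponent 1 with a program whose matrix varies. In Theorem 3 we show that Newman's bound adds up over exponentially many breakpoints.

In §2 we apply the homotopy algorithm to (P) and recall the known example. In §3 we construct the new one. Parallel time is treated in §4 and degree in §5. Open questions are collected in §6.

## 2. Technical Preliminaries

In standard form, (P) minimizes $\langle c,x\rangle+\langle e,y\rangle$ over nonnegative $x,x',y,y'$ with $x+x'=e$ and $Mx-y+y'=d$. Put $\varepsilon=3n^2$ and $s=Me/2-d$. Take

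$$x=x'=e/2,\qquad y=2\varepsilon e+s/2,\qquad y'=2\varepsilon e-s/2,$$

with multipliers $-2\varepsilon e$ and $-e/2$ for the two groups of equations. Each of the $4n$ products of a variable with its dual slack differs from $\varepsilon$ by at most $3n/4$. The vector of differences therefore has Euclidean norm at most $\varepsilon/2$, as Step 0 of [1] requires.

By Lemma 1 of [1], the duality gap falls below $\delta$ after $O(n^{1/2}\log(n/\delta))$ steps, a number that can be fixed in advance. Each step solves one nonsingular linear system, which takes $O(\log^2n)$ rounds with polynomially many processors and no tests [9].

We next recall a parametric program with exponentially many breakpoints. Such programs go back to Murty [10], and this one combines folding [11] with an identity used by Yarotsky [12]. On $[0,1]$ let

$$g(t)=\min\{2t,2-2t\},\qquad q(t)=t-t^2,\qquad \phi_k=\sum_{i=1}^k4^{-i}g^{(i)},$$

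where $g^{(i)}$ is the $i$th iterate of $g$ and $\phi_0=0$. Since $q=(g+q\circ g)/4$, we have

$$q-\phi_k=4^{-k}\,q\circ g^{(k)}.\tag{2.1}$$

Thus $\phi_k$ is the piecewise linear interpolant of $q$ at the multiples of $2^{-k}$, and its slopes lie in $[-1,1]$.

With $x_0=t$, minimize $\sum_{i=1}^k(\pi_i-4^{-i}x_i)$ over $x_1,\dots,x_k\in[0,1]$, where

$$\pi_i=\max\{0,x_i/2-x_{i-1}\}+\max\{0,x_i/2+x_{i-1}-1\}.$$

This has the form (P) when $n\ge2k$. The function $\psi_i(x)=4^{-i}(x+\phi_{k-i}(x))$ has slopes in $[0,1/2]$, and $\pi_i\ge\max\{0,x_i-g(x_{i-1})\}/2$. Hence

$$\psi_i(x_i)-\pi_i\le\psi_i(g(x_{i-1}))=4^{-(i-1)}\phi_{k-i+1}(x_{i-1}).$$

Summing over $i$ gives $\sum_i(4^{-i}x_i-\pi_i)\le\phi_k(t)$, with equality at $x_i=g^{(i)}(t)$. Together with (2.1), this yields:

**Lemma 1** *If $n\ge2k$, there are data in $W_n$, affine in $t\in[0,1]$, with optimal value $v(t)=-\phi_k(t)$. At consecutive multiples of $2^{-k-1}$, the function $v+q$ alternates between $0$ and $4^{-k-1}$.*

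## 3. The Digit Program

In Lemma 1, $N$ oscillations have height of order $N^{-2}$. We now raise the height to nearly $N^{-1}$, using a program that extracts the digits of its parameter.

Fix an integer $r\ge1$ and an even integer $b\ge2$. Put $\beta=2b$ and $\gamma=(3\beta)^{-r}$. Indices $i\ne j$ range over $\{1,\dots,r\}$, and digits $a,a'$ over $\{0,\dots,b-1\}$. The variables are $x_i(a)$ and $x_{ij}(a,a')$, all in $[0,1]$. As in the Sherali–Adams relaxation [13], they stand for the distributions of single digits and of pairs of digits. Define

$$A_{ij}(a)=\sum_{a'}x_{ij}(a,a')-x_i(a),\qquad B_{ij}(a')=\sum_ax_{ij}(a,a')-x_j(a'),$$

$$G_i(a)=(a\beta^{-i}-t)\,x_i(a)+\sum_{j\ne i}\beta^{-j}\sum_{a'}a'\,x_{ij}(a,a'),$$

$$\Pi_i=\|G_i\|_1+\sum_{j\ne i}\big(\|A_{ij}\|_1+\|B_{ij}\|_1\big).$$

The equation $G_i(a)=0$ says that a random number in base $\beta$ has conditional mean $t$, given that its $i$th digit is $a$.

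**Digit Program**

$$\text{Minimize}\quad\gamma\sum_{a\text{ odd}}x_r(a)+\sum_i\Pi_i+\Big|\sum_ax_r(a)-1\Big|.$$

There are at most $r^2b^2$ variables and at most $2r^2b$ absolute values, each of which takes two rows of $M$. So the program has the form (P) for $n\ge2r^2b^2$ and $t\in[0,1]$.

Suppose that $t=\sum_j\tau_j\beta^{-j}$ with all $\tau_j\in\{0,\dots,b-1\}$. Setting the variables to the indicators of these digits makes every absolute value vanish. Hence $v(t)=0$ if $\tau_r$ is even, and $v(t)\le\gamma$ if $\tau_r$ is odd.

For the reverse inequality, take any values of the variables and let

$$E_i=\beta^{-i}\sum_a|a-\tau_i|\,x_i(a).$$

Substituting the expansion of $t$ into $G_i$ gives

$$G_i(a)=\beta^{-i}(a-\tau_i)x_i(a)+\sum_{j\ne i}\beta^{-j}\Big[\sum_{a'}(a'-\tau_j)x_{ij}(a,a')+\tau_jA_{ij}(a)\Big].$$

Apply the triangle inequality and sum over $a\ne\tau_i$. With $S_{ij}=\sum_{a\ne\tau_i}\sum_{a'}|a'-\tau_j|\,x_{ij}(a,a')$, we obtain

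$$E_i\le\|G_i\|_1+\sum_{j\ne i}\beta^{-j}\big[S_{ij}+(b-1)\|A_{ij}\|_1\big].\tag{3.1}$$

In $S_{ij}$ we sum first over $a$ when $j<i$, and first over $a'$ when $j>i$:

$$\begin{aligned}S_{ij}&\le\beta^jE_j+(b-1)\|B_{ij}\|_1&&(j<i),\\ S_{ij}&\le(b-1)\big(\beta^iE_i+\|A_{ij}\|_1\big)&&(j>i).\end{aligned}$$

Since $\beta=2b$, we have $2(b-1)\beta^{-j}\le1$ and $(b-1)\sum_{j>i}\beta^{i-j}\le1/2$. Thus (3.1) gives

$$E_i\le\Pi_i+\sum_{j<i}E_j+E_i/2.$$

Equivalently, $\sum_{j\le i}E_j\le3\sum_{j<i}E_j+2\Pi_i$. By induction $E_r\le3^r\sum_i\Pi_i$, and so

$$\gamma\sum_{a\ne\tau_r}x_r(a)\le\gamma\beta^rE_r\le\sum_i\Pi_i.$$

If $\tau_r$ is odd, the objective is therefore at least $\gamma\sum_ax_r(a)+|\sum_ax_r(a)-1|\ge\gamma$. As $t$ runs through these $b^r$ points in increasing order, the parity of $\tau_r$ alternates, because $b$ is even. We have established:

**Lemma 2** *If $b$ is even and $n\ge2r^2b^2$, there are data in $W_n$, affine in $t\in[0,1]$, whose optimal value alternates between $0$ and $(6b)^{-r}$ along $b^r$ increasing values of $t$.*

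## 4. Parallel Time Analysis

In exact arithmetic, degrees in $t$ can reach $2^T$ after $T$ rounds, which is the source of the square root in [5]. Under Assumption A, we can choose the rounding errors so that the degrees stay bounded. Subdividing and then truncating a Taylor series is a device taken from Yomdin's work on dynamics [14].

Consider an algorithm that satisfies Assumption A and always stops within $T$ rounds. Let

$$k=\min\{\lfloor n/2\rfloor,\ \lfloor\tfrac12\log_2(1/\delta)\rfloor-2\},\tag{4.1}$$

and suppose that $k\ge1$. Put $h=2^{-k-1}$ and $\kappa=2K+1$. We run the algorithm on the data of Lemma 1 at each multiple $t$ of $h$ in $[0,1]$.

We choose the errors round by round, and maintain a partition of this grid into groups of consecutive points with two properties:

(i) within a group, all tests so far have had the same outcomes;

(ii) on a group, each stored number agrees with a polynomial in $t$ of degree at most $\kappa$.

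Initially there is one group. Consider a group on which the algorithm has not stopped. By (i), the next instructions are the same throughout the group. By (ii), their operands are polynomials. Those that are not identically zero have at most $2p\kappa$ complex roots in total. Let $Z$ consist of $0$ and the projections of these roots onto $[0,1]$. For every such root $\zeta$,

$$|t-\zeta|\ge\operatorname{dist}(t,Z)\qquad(t\in[0,1]).\tag{4.2}$$

Cut $[0,1]$ at the points

$$z\pm h\Big(1+\frac1{8\kappa}\Big)^i,\qquad z\in Z,\quad 0\le i\le8\kappa(k+1).$$

The largest offset is at least $1$, and there are $O(p\kappa^2k)$ resulting intervals. An interval contained in some $[z-h,z+h]$ holds at most three grid points. We make each of them a group by itself and introduce no error there. Every other interval $J$ has positive distance from $Z$, and

$$\operatorname{length}(J)\le\operatorname{dist}(J,Z)/(8\kappa).\tag{4.3}$$

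The points of the old group in $J$, if any, form a new group. Each tested polynomial has constant sign on $J$, so (i) persists.

To restore (ii), pick a point $t_0$ of the new group. Sums, differences, and results that vanish identically need no error. Let $y(t)$ be any other result. Consider the complex disc with center $t_0$ and radius $\rho=\operatorname{dist}(t_0,Z)/(4\kappa)$. By (4.2), on this disc each ratio $(t-\zeta)/(t_0-\zeta)$ is within $1/(4\kappa)$ of $1$. So $y$ is holomorphic there. If $y$ is a product, quotient or square root, then

$$|y(t)|\le\Big(1-\frac1{4\kappa}\Big)^{-2\kappa}|y(t_0)|\le2|y(t_0)|.$$

If $y$ is a logarithm, then $|y(t)-y(t_0)|\le1$.

The errors chosen so far are admissible, so Assumption A (a) gives $|y(t_0)|\le2^K$. Thus $|y|\le2^{K+1}$ on the disc. By (4.3), $J$ lies within $\rho/2$ of $t_0$. By Cauchy's estimates, the Taylor polynomial of $y$ of degree $\kappa$ differs from $y$ on $J$ by at most

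$$2^{K+1}\sum_{j>\kappa}2^{-j}=2^{-K}.$$

We choose the rounding error at each point of the group so that the stored result is the value of this polynomial. This restores (ii).

A round therefore multiplies the number of groups by at most $S=C_1pK^2n$, and we may take $S\ge\kappa+1$. At the end there are at most $S^T$ groups.

By (4.1), $\delta\le4^{-k-2}$. Lemma 1 and Assumption A (b) then show that

$$\text{output}(t)+q(t)-\tfrac12\,4^{-k-1}$$

alternates strictly in sign along the grid. On a group it is a polynomial of degree at most $\kappa$, so the group has at most $\kappa+1$ points. Hence $S^{T+1}\ge2^{k+1}$, which proves our first theorem.

**Theorem 1** *Let $k$ be given by (4.1), with $k\ge1$. An algorithm with $p$ processors that satisfies Assumption A needs, in the worst case, at least*

$$\frac{k}{\log_2(C_1pK^2n)}-1$$

*rounds. In particular, if $p$ and $K$ are polynomial in $n$ and $\delta=2^{-n}$, it needs $\Omega(n/\log n)$ rounds.*

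## 5. Degree Analysis

We begin with moderate accuracy. Let $n\ge2r^2b^2$ and $\delta<\gamma/2$, where $\gamma=(6b)^{-r}$. Restrict an approximation $P/Q$ to the line of Lemma 2. Since $Q$ has constant sign, $P-\gamma Q/2$ changes sign at least $b^r-1$ times. Therefore

$$D(n,\delta)\ge b^r-1.\tag{5.1}$$

For an upper bound, write

$$v=\min_{x\in[0,1]^n}\ \max_{y\in[0,1]^n}L(x,y),\qquad L(x,y)=\langle c,x\rangle+\langle y,Mx-d\rangle.$$

This shows that $v$ is 1-Lipschitz in each of its $n^2+2n$ arguments. Substitute a cosine for each argument and convolve with Jackson's kernel in each angle (see [8]). The result is a polynomial of degree at most $\ell$ in each argument, with error $O(n^2/\ell)$. So total degree $O(n^4/\delta)$ suffices.

Write $\lambda=\log(1/\delta)$, and suppose that $\log n\ll\lambda\ll n^{1/2}$. Choose an even $b\to\infty$ with $b\le n^{1/2}/(2\lambda)$, and then the largest $r$ with $(6b)^r<1/(2\delta)$. Since $r\le\lambda$, the bound (5.1) applies. Moreover,

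$$b^r\ge(12b\delta)^{-\log b/\log(6b)}=\delta^{-1+o(1)}.$$

This gives:

**Theorem 2** *A polynomial of degree $O(n^4/\delta)$ approximates $v$ to within $\delta$ on $W_n$. If $b$ is even, $n\ge2r^2b^2$ and $2\delta<(6b)^{-r}$, then $D(n,\delta)\ge b^r-1$. Consequently, $D(n,\delta)=\delta^{-1+o(1)}$ when $\log n\ll\log(1/\delta)\ll n^{1/2}$.*

In this range, division does not improve the exponent of the degree, in contrast to Newman's exponential gain for $|t|$. We now show that the gain returns at high accuracy, at a price exponential in $n$.

**Lower bound.** Let $n\ge2$, and let $\delta$ be below a sufficiently small absolute constant. Set

$$k=\min\{\lfloor n/2\rfloor,\lfloor\tfrac1{20}\log_2(1/\delta)\rfloor\},\qquad h=2^{-k}\ge\delta^{1/20},\qquad N=2^k-1.$$

The function $v(t)$ of Lemma 1 is 1-Lipschitz. Its slope increases by $2h$ at each of the points $t_i=ih$, $1\le i\le N$. Put

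$$\eta=10\pi^2/\lambda\le1,\qquad\nu=\lfloor\lambda/(10\eta)\rfloor,\qquad a_\mu=\delta^{1/2}\exp(-\mu\eta)\quad(0\le\mu<\nu).$$

Then $\delta^{3/5}\le a_\mu\le\delta^{1/2}<h/4$.

For a function $f$, let $\mathcal L(f)$ be the Loewner matrix of order $N\nu$ whose entry in row $(i,\mu)$ and column $(j,\mu')$ is

$$\frac{f(s)-f(s')}{s-s'},\qquad s=t_i+a_\mu,\quad s'=t_j-a_{\mu'}.$$

Let $R=P/Q$ have degree at most $D$ and error at most $\delta$ on this line. The quotient $(P(s)Q(s')-P(s')Q(s))/(s-s')$ is a polynomial of degree less than $D$ in $s$. This gives the classical bound

$$\operatorname{rank}\mathcal L(R)\le D.\tag{5.2}$$

All denominators $|s-s'|$ are at least $2\delta^{3/5}$, so the entries of $\mathcal L(R)-\mathcal L(v)$ are at most $\delta^{2/5}$ in absolute value.

The $i$th diagonal block of $\mathcal L(v)$ is the sum of a constant matrix, whose entries equal the left slope at $t_i$, and the matrix $2h\Gamma$, where

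$$\Gamma_{\mu\mu'}=a_\mu/(a_\mu+a_{\mu'}).$$

In a block with $i\ne j$, the numerator and denominator of each entry are within $2\delta^{1/2}$ of $v(t_i)-v(t_j)$ and $t_i-t_j$, respectively. So the entry is within $8\delta^{1/2}/h\le8\delta^{2/5}$ of their quotient. Altogether,

$$\mathcal L(R)=2h\,(I_N\otimes\Gamma)+Y+E,\qquad\|E\|_2\le9\delta^{2/5}N\nu\le9\nu\delta^{7/20},\tag{5.3}$$

where $Y$ is constant on blocks and so has rank at most $N$.

Conjugation by $\operatorname{diag}(a_\mu^{1/2})$, whose condition number is at most $\delta^{-1/20}$, turns $\Gamma$ into the symmetric Toeplitz matrix with entries $1/(2\cosh((\mu-\mu')\eta/2))$. The Fourier transform of $1/(2\cosh(u/2))$ is $\pi/\cosh(\pi\xi)$. By Poisson summation, the symbol of this matrix at $\theta\in[-\pi,\pi]$ is

$$\frac\pi\eta\sum_{j\in\mathbb Z}\frac1{\cosh(\pi(\theta+2\pi j)/\eta)}\ \ge\ \exp(-\pi^2/\eta)=\delta^{1/10}.$$

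Its eigenvalues obey the same lower bound. The least singular value of $2h\Gamma$ is therefore at least $2\delta^{1/5}$, which exceeds $\|E\|_2$ for small $\delta$. By (5.3), $\mathcal L(R)-Y$ is nonsingular, and (5.2) gives

$$D(n,\delta)\ge N(\nu-1)=(2^k-1)\big(\lfloor\lambda^2/(100\pi^2)\rfloor-1\big).\tag{5.4}$$

**Upper bound.** We average over all active sets of a regularized problem. Put $\sigma=\delta/(14n^2)$ and $U=16n^6/\sigma^2$. For $z=(x,y)$ define

$$F(z)=(c+M^Ty,\ d-Mx)+\sigma z.$$

For a pattern $w\in\{0,1,*\}^{2n}$, define $z^w$ by the equations $z_j=w_j$ if $w_j\ne*$, and $F_j(z)=0$ if $w_j=*$. The matrix for the free coordinates is $\sigma I$ plus a skew-symmetric matrix, so its inverse has norm at most $1/\sigma$. Thus $z^w$ is rational in the data, of degree at most $2n$, with a common denominator that never vanishes. Also $\|z^w\|_\infty\le3n^2/\sigma$.

The *margins* of $w$ are the following numbers, evaluated at $z^w$:

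- $z_j$ and $1-z_j$, if $w_j=*$;
- $F_j$, if $w_j=0$;
- $-F_j$, if $w_j=1$.

There are at most $4n$ margins. They and $L(z^w)$ have degree $O(n)$, and they, $L(z^w)$ and $v$ are all bounded by $U$ in absolute value. Some pattern has only nonnegative margins, namely that of the saddle point of $L+\sigma(\|x\|_2^2-\|y\|_2^2)/2$ on the unit cube.

Call $w$ *good* if all its margins are at least $-\sigma$. For a good pattern, $(x,y)=z^w$ has coordinates in $[-\sigma,1+\sigma]$. For any $z'$ in the unit cube, each coordinate then satisfies $(F_j(z)-\sigma z_j)(z'_j-z_j)\ge-5\sigma$. Taking for $z'$ a saddle point $(x^*,y^*)$ of $L$ gives

$$L(x,y^*)-5n\sigma\le L(x,y)\le L(x^*,y)+5n\sigma.$$

Projecting $x$ or $y$ onto $[0,1]^n$ changes the outer terms by at most $n(n+1)\sigma$. The saddle point inequalities now give

$$|L(z^w)-v|\le7n^2\sigma=\delta/2\qquad\text{for every good }w.\tag{5.5}$$

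Following Newman's construction [6], let $I=\lceil\log_2(U/\sigma)\rceil$ and

$$\Phi(u)=\prod_{i=0}^I(u+2^i\sigma)^{2\ell},\qquad H(u)=\frac{\Phi(u)}{\Phi(u)+\Phi(-u)}.$$

On the real line $H$ has no pole and takes values in $[0,1]$, and $H(u)\ge1/2$ for $u\ge0$. For $u\in[-U,-\sigma]$, all the ratios $|u+2^i\sigma|/|-u+2^i\sigma|$ are at most $1$, and one is at most $1/3$. So $H(u)\le9^{-\ell}$ there.

Let $\omega_w$ be the product of the values of $H$ at the margins of $w$, and put

$$R=\sum_w\omega_wL(z^w)\Big/\sum_w\omega_w.$$

The denominator is at least $2^{-4n}$. There are $9^n$ patterns, and each one that is not good has $\omega_w\le9^{-\ell}$. By (5.5),

$$|R-v|\le\delta/2+2U\cdot144^n\cdot9^{-\ell},$$

which is at most $\delta$ for some $\ell=O(n+\lambda)$. The degree of $R$ is $O(9^nn^2\ell I)$, where $I=O(\log n+\lambda)$. Combining this with (5.4), we obtain:

**Theorem 3** *There is an absolute constant $\delta_0>0$ such that, for $n\ge2$ and $\delta\le\delta_0$,*

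$$C_2\,2^{C_3\min\{n,\log(1/\delta)\}}\log^2(1/\delta)\ \le\ D(n,\delta)\ \le\ C_4^{\,n}\log^2(1/\delta).$$

*In particular, for large $n$ we have $D(n,\delta)=2^{\Theta(n)}\log^2(1/\delta)$, uniformly over $\delta\le2^{-n}$.*

## 6. Conclusion and Extensions

Taking $\delta=2^{-n}$ in Theorems 1 and 3 excludes a bound of $O(n^\alpha\log^{\alpha'}(1/\delta))$ rounds whenever $\alpha+\alpha'<1$. This holds for comparison-free algorithms, and for algorithms satisfying Assumption A with polynomial $p$ and $K$. In these two models, if the factor $n^{1/2}$ of the homotopy algorithm is kept, its accuracy factor cannot be lowered to any power below its square root. For the degree of the output, the upper and lower bounds agree in the sense stated in Theorems 2 and 3.

These results do not show that the product $n^{1/2}\log(1/\delta)$ is optimal. Indeed, the polynomial in Theorem 2 shows that a bound on the degree of the output can never give more than $O(\log(n/\delta))$ rounds.

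Several questions remain. Does the bound $\Omega(n/\log n)$ hold for exact arithmetic with comparisons and polynomially many processors? Can the Digit Program be reduced from order $r^2$ to order $r$ variables, which would extend Theorem 2 to $\log(1/\delta)\ll n$? What is the exact exponential rate in Theorem 3?
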